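# Unbiased Hindsight Experience Replay by Resampling Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hindsight Experience Replay (HER) learns from the goals that a trajectory happened to reach. This makes it efficient with sparse rewards, but biased in stochastic environments. We remove the bias exactly, without independently drawn goals, a density model, or importance weights on goals. The optimal $Q$-function, divided by the successor goal measure of the exploration policy, solves a Bellman equation whose transition law is the one produced by hindsight relabeling. The resulting update is that of HER, with a simpler target and one resampled action. It is unbiased in every environment with finitely many actions, even for Dirac rewards. We prove bounds on the *relative* loss of the learned policy under general function approximation, with a lower bound that matches up to horizon and logarithmic factors. Finally, we exhibit a stochastic environment of dimension $n$ that the method solves in polynomial time, while HER has a wrong fixed point and UVFA and $\delta$-DQN need about $n^n$ updates.

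---

In multi-goal reinforcement learning (RL), an agent must reach whichever goal it is given. When there are many goals it rarely hits the intended one, and goal-conditioned $Q$-learning (UVFA; Schaul et al., 2015) sees almost no reward. *Hindsight Experience Replay* (HER; Andrychowicz et al., 2017) instead labels each transition with a goal reached later on. In a stochastic environment this selects lucky transitions, and the agent learns to gamble. Plappert et al. (2018) asked for an unbiased version.

Blier and Ollivier (2021) proved that HER is unbiased in deterministic environments. For stochastic ones, they treated rewards and values as measures over goals and derived the unbiased algorithm $\delta$-DQN. But $\delta$-DQN propagates values at goals drawn independently of the state, and it failed in higher-dimensional experiments where HER succeeded. They left open how to use goals correlated with the state without restoring the bias. Later corrections act on the distribution of goals. USHER (Schramm et al., 2022) adds uniform goals and importance weights computed from a learned density of future goals, and is unbiased once that density is exact. Chowdhury et al. (2026) also reweight hindsight goals.

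We show that the hindsight distribution needs no correction if one learns a different function: the ratio $Q^*/M$, where $M$ is the successor goal measure of the exploration policy. Since $M$ does not depend on the action, this ratio ranks actions as $Q^*$ does.

The closest earlier idea is a Bayes identity: the hindsight probability of an action, divided by its prior probability, is proportional to the $Q$-function of the *exploration* policy (Harutyunyan et al., 2019). Paster et al. (2021) use it for open-loop planning. Eysenbach et al. (2022) use it for one step of policy improvement, repeated on new data. That identity is the first iterate of the operator below. To our knowledge, the optimality equation and the resulting $Q$-learning method are new. C-learning (Eysenbach et al., 2021) also learns a density ratio, but against independently drawn goals.

The paper proves the following.

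- The new update, *Ratio-HER*, uses only hindsight goals and is an unbiased gradient of a finite Bellman error (Theorem 1). Its smallest fixed point represents $Q^*$, and its tabular form converges almost surely (Theorem 2). Both of its departures from HER are necessary (Proposition 3).
- With function approximation, it attains a fraction $1-\eta$ of the optimal value, however small that value is, under completeness, coverage and one-step noise conditions (Theorems 4 and 5). A pessimistic variant needs coverage of the optimal policy only (Theorem 6).
- It is exponentially separated from UVFA, HER and $\delta$-DQN on a single environment, with the same exploration and the same model (Theorem 7).

## 1 Multi-Goal RL and the Hindsight Distribution

**Definition.** The state space $\mathcal S$ and goal space $\mathcal G$ are standard Borel, the action space $\mathcal A$ is finite, the transition kernel is $P(ds'|s,a)$, and $\gamma\in(0,1)$. All functions are measurable. The reward is a probability kernel $R(s,dg)$. If $\varphi(s)$ is the goal achieved at $s$, the two main cases are the Dirac reward $\delta_{\varphi(s)}$ and the *$\varepsilon$-reward*, which is uniform on the ball of radius $\varepsilon$ around $\varphi(s)$. The latter is the usual sparse reward up to a constant factor.

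Following Blier and Ollivier (2021), the optimal Bellman operator acts on measures:
$$TQ(s,a,dg)=R(s,dg)+\gamma\int P(ds'|s,a)\,\sup_{a'}Q(s',a',dg).$$
The optimal measure $Q^*$ is the increasing limit of $T^t0$, and $V^*=\sup_aQ^*$. These measures may be singular, and may have infinite mass.

**Exploration.** Data come from a policy $b$ with $b(a|s)\ge\beta>0$, whose transition kernel is $P^b$. Its *successor goal measure* is
$$M(s,dg)=\sum_{t\ge0}\gamma^t\int (P^b)^t(ds'|s)\,R(s',dg).$$
If exploration depends on a commanded goal, a policy version or any other memory, we include that variable in $s$. By induction, $T^t0$ does not depend on the added variable, so $Q^*$ is unchanged.

**Hindsight samples.** Draw $s=s_0$ from an arbitrary law $\mu$ and follow $b$. Let $(a,s')$ be the first action and the next state. Draw an independent offset $L$ with $\Pr(L=l)=(1-\gamma)\gamma^l$, then draw $g\sim R(s_L,\cdot)$. We call $(s,a,s',g,\mathbf 1_{L=0})$ a *hindsight sample*. For Dirac rewards $g=\varphi(s_L)$, so this is the `future` strategy of HER with geometric offsets.

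The law of $(s,g)$ is $\nu(ds,dg)=(1-\gamma)\mu(ds)M(s,dg)$. Given $(s,g)$, let $r(s,g)$ be the probability that $L=0$, and let $\kappa(a,ds'|s,g)$ be the law of $(a,s')$ restricted to $\{L\ge1\}$. Thus $\kappa$ has mass $1-r$. By the Markov property, for every $s$,
$$
\begin{aligned}
M(s,dg)\,r(s,g)&=R(s,dg),\\
M(s,dg)\,\kappa(a,ds'|s,g)&=\gamma\, b(a|s)\,P(ds'|s,a)\,M(s',dg).
\end{aligned}\tag{1}
$$
Jointly measurable versions exist by disintegration of kernels (Kallenberg, 2017, Chapter 1), and we fix one. In discrete environments we take $r=1$ wherever $M(s,g)=0$.

The factor $M(s',dg)$ in (1) is the bias of HER. It favors next states from which $g$ is likely to be reached.

## 2 Removing the Bias of HER

### 2.1 Dividing by the Successor Goal Measure

In a finite environment, divide the Bellman equation by $M(s,g)$:
$$\frac{Q^*(s,a,g)}{M(s,g)}=\frac{R(s,g)}{M(s,g)}+\sum_{s'}\frac{\gamma P(s'|s,a)M(s',g)}{M(s,g)}\;\max_{a'}\frac{Q^*(s',a',g)}{M(s',g)}.$$
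By (1), the coefficient in the sum is $\kappa(a,s'|s,g)/b(a|s)$. So the biased transition law is the correct one for the ratio. This is a Doob transform, which commutes with the maximum because $M$ does not depend on the action.

In general, for $u:\mathcal S\times\mathcal A\times\mathcal G\to[0,\infty]$, write $v_u=\max_au$ and $Q_u(s,a,dg)=u(s,a,g)M(s,dg)$. Define the *hindsight Bellman operator*
$$\mathcal Hu(s,a,g)=r(s,g)+\frac1{b(a|s)}\int\kappa(a,ds'|s,g)\,v_u(s',g)$$
and the target
$$y_u=\mathbf 1_{L=0}+\mathbf 1_{L\ge1}\,v_u(s',g).$$
The target contains no discount factor, because the law of $L$ already supplies it.

> **Algorithm 1: Ratio-HER.** Given a model $u_\theta$ and a target model $u_{\rm tar}\ge0$, repeat:
>
> 1. Draw a hindsight sample and compute $y=y_{u_{\rm tar}}$.
> 2. Draw a new action $\tilde a\sim b(\cdot|s)$, without executing it.
> 3. Move $\theta$ along
> $$\widehat{\delta\theta}=\partial_\theta u_\theta(s,a,g)\,y-\partial_\theta u_\theta(s,\tilde a,g)\,u_\theta(s,\tilde a,g).$$
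>
> To reach $g$ from $s$, play an action maximizing $u_\theta(s,\cdot,g)$.

With $a$ in place of $\tilde a$, step 3 would be the ordinary regression step of HER. As written, it has the form of least-squares density-ratio estimation (Kanamori et al., 2009), applied over actions. None of $M$, $r$ and $\kappa$ is estimated.

**Theorem 1.** *In every environment and for every $u\ge0$,*
$$TQ_u=Q_{\mathcal Hu},\qquad \mathcal Hu(s,a',g)=\mathbb E\Big[\frac{\mathbf 1_{a=a'}}{b(a'|s)}\,y_u\;\Big|\;s,g\Big].\tag{2}$$
*Define the Euclidean norm $\|Q_u\|^2=\mathbb E[u(s,\tilde a,g)^2]$. Suppose that $|u_\theta|,u_{\rm tar}\le B$ and $\|\partial_\theta u_\theta\|\le B'$ near the current $\theta$, with $B\ge1$. Then the Bellman error $\|Q_{u_\theta}-TQ_{u_{\rm tar}}\|$ is finite, and*
$$\mathbb E\big[\widehat{\delta\theta}\big]=-\tfrac12\,\partial_\theta\|Q_{u_\theta}-TQ_{u_{\rm tar}}\|^2,\qquad \|\widehat{\delta\theta}\|\le2BB'.$$

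Proofs for this section are in Appendix A. In continuous spaces, the Bellman error of $\delta$-DQN is infinite, because a density has to approximate a Dirac mass. Here the reference measure $M$ already contains that mass.

**Example: a random jump.** Suppose one action leads surely to an absorbing goal $g$, while another jumps to one of $S$ absorbing states, $g$ among them. In samples labeled $g$, both actions always succeed, so HER cannot separate them. But under uniform exploration the jump appears $S$ times less often in those samples. Ratio-HER raises the executed action and lowers a freshly drawn one, so it recovers the factor $S$.

### 2.2 The Fixed Point

A *$k$-step policy* $\pi$ plays goal-conditioned rules $\pi_k,\dots,\pi_1$ in this order, then follows $b$. Its value $V^\pi=V_k$ is defined by $V_0=M$ and
$$V_j(s,dg)=R(s,dg)+\gamma\sum_a\pi_j(a|s,g)\int P(ds'|s,a)\,V_{j-1}(s',dg).$$
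By (1), $V_j=w_j^\pi M$, where $w_0^\pi=1$, $w_j^\pi=\mathcal B^{\pi_j}w_{j-1}^\pi$, and
$$\mathcal B^{\pi_j}f=r+\int\kappa^{\pi_j}(ds'|s,g)f(s',g),\qquad \kappa^{\pi_j}(ds'|s,g)=\sum_a\frac{\pi_j(a|s,g)}{b(a|s)}\kappa(a,ds'|s,g).$$

**Theorem 2.**

1. *The iterates $\mathcal H^t0$ increase to the smallest fixed point $u^*$ of $\mathcal H$, and $Q^*=u^*M$.*
2. *Let $u_j^*=\mathcal H^j1$ and $v_j^*=\max_au_j^*$, and let $\pi_j^*$ be greedy for $u_j^*$. Then $1\le v_j^*\le\beta^{-j}$, and $\pi^*$ is optimal among $k$-step policies. Its value $V_k^*=v_k^*M$ increases to $V^*$.*
3. *Suppose some $\sigma$-finite measure $\lambda$ satisfies $\int P(ds'|s,a)R(s',\cdot)\le\lambda$ for all $s,a$. Then every stationary policy greedy for $u^*$ has action-value measure $Q^*$.*
4. *Suppose $\mathcal S$ and $\mathcal G$ are finite and $\mu>0$. Draw independent hindsight samples. At the $t$-th visit to $(s,g)$, set, for all $a'$,*
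$$u(s,a',g)\leftarrow\Big(1-\frac1t\Big)u(s,a',g)+\frac1t\,\frac{\mathbf 1_{a=a'}}{b(a'|s)}\,y_u.$$
*Then $u\to u^*$ almost surely wherever $M(s,g)>0$.*

The condition in part 3 holds for all $\varepsilon$-rewards and for countable goal spaces. It also holds for Dirac rewards when $\varphi(s')$ has a uniformly bounded density.

### 2.3 Both Changes Are Necessary

Ratio-HER gives up the scale of $Q^*$, and it updates actions that were not executed. Neither change can be avoided by a rule of the same kind as HER.

Call a tabular rule *local* if a hindsight sample changes only the entries $(s,\cdot,g)$. The increments may depend on the sample, on $b$, on the entries at $(s,\cdot,g)$ and $(s',\cdot,g)$, and on independent randomness. A table is *stationary for $g$* if all its entries with goal $g$ have zero expected increment.

**Proposition 3.** *Consider Dirac rewards, a start state, and two absorbing states $g$ and $g'$. Action $a\in\{1,2\}$ leads from the start to $g$ with probability $p_a\in(0,1)$, and to $g'$ otherwise.*

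1. *A local rule has the same stationary tables for $g$ at $(p_1,p_2)$ and at $(p_1/2,p_2/2)$. Hence it cannot identify $Q^*$.*
2. *If the rule changes only the entry of the executed action, its stationary tables for $g$ do not depend on $(p_1,p_2)$. Hence it cannot identify the optimal action.*

## 3 Learning with Relative Accuracy

With sparse rewards, values can be so small that an additive guarantee says nothing. Given a law $\rho\ll\nu$ of start-goal pairs, we therefore measure a $k$-step policy by its *relative loss*
$$\mathcal L(\pi)=\mathbb E_\rho\big[1-w_k^\pi/v_k^*\big].$$
The ratio $w_k^\pi/v_k^*$ is the density of $V^\pi(s,\cdot)$ with respect to $V_k^*(s,\cdot)$. For $\varepsilon$-rewards it is the ratio of the ordinary value functions. Proofs for this section are in Appendix B.

**Coverage.** For a $k$-step policy $\pi$ and positive bounded functions $h_0,\dots,h_k$ of $(s,g)$, define the sub-probability kernels
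$$\Gamma_j(ds'|s,g)=\frac{\kappa^{\pi_j}(ds'|s,g)\,h_{j-1}(s',g)}{\max\{h_j,\mathcal B^{\pi_j}h_{j-1}\}(s,g)}.$$
Let $\rho_k=\rho$, and obtain $\rho_{j-1}$ from $\rho_j$ by moving $s$ with $\Gamma_j$ while keeping $g$. Set
$$C(\pi,h)=\max_{1\le j\le k}\int(d\rho_j/d\nu)^2\,d\nu,$$
which is infinite if a density does not exist.

When $h=w^\pi$, these kernels describe the trajectory of $\pi$ conditioned on collecting its reward at $g$. So $C^*=C(\pi^*,v^*)$ measures how well relabeled data cover the *successful* optimal trajectories.

### 3.1 Fitted Ratio-HER

To control relative errors we use the scale-invariant Itakura–Saito loss. Write $m_u=\sum_ab(a|s)u(s,a,g)$ and $\bar u=(u+m_u)/2$. For a hindsight sample with target $y$, let
$$\ell(u)=\sum_{a'}b(a'|s)\Big(\frac{z_{a'}}{\bar u(s,a',g)}+\log\bar u(s,a',g)\Big),\qquad z_{a'}=\frac y2\Big(1+\frac{\mathbf 1_{a=a'}}{b(a'|s)}\Big).$$

Let $\mathcal F_0=\{1\}$. For $1\le j\le k$, let $\mathcal F_j$ be a class of at most $F$ functions with $0\le u\le\beta^{-j}$ and $m_u\ge1$. The exact iterates satisfy these two constraints.

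*Fitted Ratio-HER* starts from $u_0=1$. At stage $j$, it takes the $u_j\in\mathcal F_j$ that minimizes the sum of $\ell$ over $N$ fresh independent samples, with targets $y_{u_{j-1}}$. It returns the policy $\hat\pi$ in which $\hat\pi_j$ is greedy for $u_j$.

**Assumption 1.** *There are $\xi\in[0,1]$ and $K\ge1$ such that, for every $j$ and every $u\in\mathcal F_{j-1}$:*

- *(completeness) some $f\in\mathcal F_j$ satisfies $\big|\log(\bar f/\overline{\mathcal Hu})\big|\le\xi$;*
- *(one-step noise) $y_u\le K\,\mathbb E[y_u|s,g]$ almost surely.*

**Theorem 4.** *Let $\Lambda=1+k\log(1/\beta)$, and let $C$ be the larger of $C^*$ and $C(\hat\pi,(v_{u_j})_j)$. Under Assumption 1, with probability at least $1-\delta$,*
$$\mathcal L(\hat\pi)\le9k\sqrt{\frac C\beta\Big(12\xi^2+\frac{384\,K\Lambda\log(2kF/\delta)}N\Big)}.$$
*One can always take $K=\beta^{-k}$. If $\gamma\mu P^b\le\mu$ and $\rho\le C_0\nu$, then also $C\le C_0\beta^{-k}$.*

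Completeness and coverage play their usual roles in fitted value iteration (Munos and Szepesvári, 2008). The condition $\gamma\mu P^b\le\mu$ holds for stationary laws and for discounted occupancies. So, at a fixed horizon and for goals distributed like hindsight goals, $C$ and $K$ stay bounded as $\varepsilon\to0$, as the noise vanishes, and as the dimension grows. They can be far smaller than $\beta^{-k}$, as in Section 4.

For $\xi=0$, loss $\eta$ requires $O\big(k^3\Lambda\,CK\log(2kF/\delta)/(\beta\eta^2)\big)$ trajectories in total. Up to factors polynomial in $k$ and $\log(1/\beta)$, no method does better at constant confidence.

**Theorem 5.** *Fix integers $A\ge2$, $k\ge4$, $d\ge1$, and reals $\bar C\ge4(k+1)$ and $\eta\in(0,1/80]$. There is a family of finite environments, sharing the classes $\mathcal F_j$, that satisfies Assumption 1 with*
$$\xi=0,\qquad\beta=1/A,\qquad K=A^{k-1},\qquad F=A^d,\qquad C\le\bar C.$$
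*Every algorithm that sees at most $10^{-6}\,\bar CKd/(\beta\eta^2)$ entire exploration trajectories has expected relative loss at least $\eta$ in some member of the family.*

### 3.2 Covering Only the Optimal Policy

Theorem 4 also involves the coverage of the learned policy. Pessimism removes this requirement, at the price of a harder optimization. For a function $f$ of $(s,g)$, let
$$Y_{j,f}^\pi=\mathbf 1_{L=0}+\mathbf 1_{L\ge1}\frac{\pi_j(a|s,g)}{b(a|s)}f(s',g).$$
Its conditional mean given $(s,g)$ is $\mathcal B^{\pi_j}f$.

**Theorem 6.** *Let $\Pi$ be a finite set of $k$-step policies containing $\pi^*$. Let $\mathcal V_0=\{1\}$, and let $\mathcal V_1,\dots,\mathcal V_k$ be classes of at most $F$ bounded nonnegative functions, with $w_j^\pi\in\mathcal V_j$ for all $\pi\in\Pi$. Suppose that, for some $K^*\ge1$, all $j$ and all $f\in\mathcal V_{j-1}$,*
$$\mathcal B^{\pi_j^*}f\in\mathcal V_j,\qquad\mathbb E\big[(Y_{j,f}^{\pi^*})^2\,\big|\,s,g\big]\le K^*\,(\mathcal B^{\pi_j^*}f)^2.$$
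*There is an algorithm which, given $\Pi$, the classes, $b$, $\rho$, $K^*$, $\delta$ and $N$ independent hindsight samples, returns with probability at least $1-\delta$ a policy satisfying*
$$\mathcal L(\hat\pi)\le8k\Lambda\sqrt{\frac{C^*K^*\log(2k|\Pi|F^2/\delta)}N}.$$

The algorithm combines Bellman-consistent pessimism (Xie et al., 2021) with one-sided betting tests (Waudby-Smith and Ramdas, 2024). Zhu and Zhang (2023) also obtain a goal-conditioned guarantee under single-policy coverage, with different realizability assumptions. Their bound is additive, their data are not relabeled in hindsight, and they learn a transition model when the environment is stochastic.

## 4 A Stochastic Environment in High Dimension

**The `Word` environment.** We combine the two difficulties tested by Blier and Ollivier (2021): high dimension and their *freeze* action. The base is a large-alphabet version of the bit-flipping task of Andrychowicz et al. (2017).

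A state is a word in $\{1,\dots,n\}^n$, either live or frozen. A goal is a word, and the reward is the Dirac mass at the current word. There are $n^2$ *commands*, each writing a given letter at a given position. With probability $1/2$, a uniformly random command is executed instead of the chosen one. The additional action *freeze* jumps to a uniformly random word, which never changes afterwards. Exploration is uniform over the $n^2+1$ actions, and $\mu$ is uniform over live words.

**The model.** All methods use a table with $O(n)$ entries. It is indexed by the Hamming distance to the goal and by the *type* of the action. The type is either freeze, or the change in distance ($-1$, $0$ or $+1$) that the command would produce without noise. All methods are given their exact values at frozen states. This model represents both $Q^*$ and $u^*$ exactly.

**Theorem 7.** *Fix $\alpha\in(0,1]$. Let $c=1+2\log(1/\alpha)$, $n\ge6$ and $\gamma=e^{-c/n}$.*

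1. *Fitted Ratio-HER, with time and samples polynomial in $n$, $1/\eta$ and $\log(1/\delta)$, returns with probability at least $1-\delta$ a policy with $V^{\hat\pi}\ge(1-\eta)V^*$ at every state and goal.*
2. *Suppose HER uses the hindsight goal with probability $\alpha$, and an independent uniform goal otherwise. At its fixed point, the greedy policy freezes at every distance of at least $n/2+3$. There it obtains at most a fraction $e^c(2/n)^n/(1-\gamma)$ of $V^*$.*
3. *Run UVFA or $\delta$-DQN from the zero table, with uniform goals. After $N$ updates, all entries at nonzero distance are still zero with probability at least $1-Nn^{-n}$.*

The proof is in Appendix C. A uniform goal is at distance at least $n/2+3$ with probability tending to $1$. So HER fails on almost all goals, while the two unbiased baselines receive no signal.

## 5 Limitations and Future Work

Ratio-HER needs access to the exploration policy. Whatever memory that policy uses must be an input of the model, so a buffer that mixes several policies must record which one produced each trajectory. This input affects only the factor $M$, which is shared by all actions.

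The ratio contains no Dirac peak, but it can reach $\beta^{-k}$ at horizon $k$. This suggests modeling $\log u$ and using the loss of Section 3.1. The constants $C$ and $K$ can also be exponential in the horizon.

With continuous actions, Algorithm 1 still only needs to sample from $b$. However, $Q^*$ may then have no density with respect to $M$, and our theorems do not cover this case. We also prove nothing about the optimization of neural networks, and we report no experiments.

## 6 Conclusion

Hindsight goals alone suffice for unbiased multi-goal $Q$-learning in stochastic environments. The distortion caused by relabeling is absorbed exactly by dividing $Q^*$ by the successor goal measure, and learning this ratio costs one extra action sample per update. This lets values propagate between states and correlated goals, as in HER, with the correct fixed point.

## A Proofs of Theorems on Ratio-HER

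### A.1 The Update Is Unbiased (Theorem 1)

The measures $Q_u(s',a',\cdot)$ share the reference measure $M(s',\cdot)$, so their supremum over $a'$ is $v_u(s',g)M(s',dg)$. Multiply the second line of (1) by $v_u(s',g)/b(a|s)$, integrate over $s'$, and add the first line. This gives
$$\mathcal Hu(s,a,g)\,M(s,dg)=R(s,dg)+\gamma\int P(ds'|s,a)\,v_u(s',g)M(s',dg)=TQ_u(s,a,dg).$$
All terms are nonnegative, so no integrability is needed.

Given $s$ and $L=0$, the action has law $b(\cdot|s)$ and is independent of $g$. Hence
$$\mathbb E[\mathbf 1_{a=a'}\,y_u\,|\,s,g]=b(a'|s)\,r(s,g)+\int\kappa(a',ds'|s,g)\,v_u(s',g),$$
which completes (2).

It follows that $\mathbb E[\psi(s,a,g)\,y_u]=\mathbb E[(\psi\,\mathcal Hu)(s,\tilde a,g)]$ for bounded $\psi$ and $u$. Taking $\psi=\partial_\theta u_\theta$ gives
$$\mathbb E\big[\widehat{\delta\theta}\big]=\mathbb E\big[\big(\partial_\theta u_\theta\cdot(\mathcal Hu_{\rm tar}-u_\theta)\big)(s,\tilde a,g)\big].$$
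Since $\mathcal Hu_{\rm tar}\le B/\beta$, the Bellman error is finite and can be differentiated under the expectation. This yields the gradient formula. Each of the two terms of $\widehat{\delta\theta}$ has norm at most $BB'$. ∎

We will use two consequences of (2):
$$v_u\ge1\ \Rightarrow\ m_{\mathcal Hu}=\mathbb E[y_u|s,g]\ge1,\qquad\quad u\le\beta^{-(j-1)}\ \Rightarrow\ \mathcal Hu\le\beta^{-j}.\tag{3}$$

### A.2 The Fixed Point (Theorem 2)

*Part 1.* The operator $\mathcal H$ is monotone, and it commutes with increasing limits by monotone convergence. So $\mathcal H^t0$ increases to a fixed point, which lies below every other nonnegative one. By (2), $Q_{\mathcal H^t0}=T^t0$. Letting $t\to\infty$ gives $Q^*=u^*M$.

*Part 2.* The bounds follow from (3) and $v_u\ge m_u$. For any rule $\pi_j$ we have $\mathcal B^{\pi_j}v_u=\sum_a\pi_j\,\mathcal Hu\le v_{\mathcal Hu}$, with equality if $\pi_j$ is greedy for $\mathcal Hu$. By induction, $w_j^\pi\le v_j^*=w_j^{\pi^*}$.

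Let $\Phi V=\sup_a\big(R+\gamma\int P(ds'|\cdot,a)V(s',\cdot)\big)$. Then $V_k^*=\Phi^kM$, and part 1 gives $V^*=\lim_t\Phi^t0=\Phi V^*$. A supremum over actions dominates their average under $b$, so $M\le\Phi M$ and $M\le V^*$. Hence $V_k^*$ increases, and $\Phi^k0\le V_k^*\le V^*$.

*Part 3.* For a stationary policy $\pi$, let $T^\pi$ be $T$ with the supremum replaced by the average under $\pi(\cdot|s',g)$. Its action-value measure $Q^\pi=\lim_t(T^\pi)^t0$ satisfies $T^\pi Q^\pi=Q^\pi$ and $R\le Q^\pi\le Q^*$.

Put $c_0=\gamma/(1-\gamma)$. By induction $T^t0\le R+c_0\lambda$, so $Q^*\le Q^\pi+c_0\lambda$. If $\pi$ is greedy for $u^*$, then $T^\pi Q^*=Q^*$. Applying $T^\pi$ repeatedly gives $Q^*\le Q^\pi+\gamma^tc_0\lambda$. Let $t\to\infty$ on sets of finite $\lambda$-measure.

*Part 4.* Restrict tables to the pairs with $M(s,g)>0$. These pairs are visited infinitely often, and targets read no other entries. By (1), $\mathcal H$ is a $\gamma$-contraction for the norm $\max_{s,a,g}M(s,g)|u(s,a,g)|$. Given the past and the visited pair, the noisy target has mean $\mathcal Hu$ by (2), and second moment at most $\beta^{-2}(1+\|u\|_\infty^2)$.

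By Tsitsiklis (1994, Theorem 3), asynchronous stochastic approximation of a weighted maximum-norm contraction converges almost surely to its fixed point under these noise conditions, provided each entry's step sizes have infinite sum and bounded sum of squares. The steps $1/t$ qualify. ∎

### A.3 Local Rules (Proposition 3)

No sample with goal $g$ starts at $g'$. The law of those that start at $g$ does not depend on $(p_1,p_2)$. Those that start at the start state have $L\ge1$ and $s'=g$, and they carry action $a$ with probability proportional to $b(a|s)p_a$.

So the expected increment at the start state is a constant multiple of $\sum_ab(a|s)p_aI_a$, where the vector $I_a$ depends on the table but not on $(p_1,p_2)$. Halving both $p_a$ does not change its zeros. If each $I_a$ is supported on entry $a$, the sum vanishes exactly when $I_1=I_2=0$. ∎

## B Proofs of the Sample Complexity Bounds

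### B.1 Propagation of Relative Errors

**Lemma 8.** *Let $f_j\ge0$ and $h_j>0$ be bounded, with $f_0=h_0$. Suppose that, for functions $e_j,e_j'\ge0$,*
$$f_j\ge(1-e_j)\,\mathcal B^{\pi_j}f_{j-1},\qquad\mathcal B^{\pi_j}h_{j-1}\ge(1-e_j')\,h_j.$$
*Then, for the measures $\rho_j$ associated with $(\pi,h)$,*
$$\mathbb E_\rho(1-f_k/h_k)_+\le\sum_{j=1}^k\int(e_j+e_j')\,d\rho_j\le\sqrt{C(\pi,h)}\,\sum_{j=1}^k\|e_j+e_j'\|_{L^2(\nu)}.$$

*Proof.* Let $D_j=(1-f_j/h_j)_+$ and $H=\max\{h_j,\mathcal B^{\pi_j}h_{j-1}\}$. Since $f_{j-1}\ge h_{j-1}(1-D_{j-1})$,
$$\frac{\mathcal B^{\pi_j}f_{j-1}}{h_j}\ge\frac{\mathcal B^{\pi_j}f_{j-1}}H\ge\frac{\mathcal B^{\pi_j}h_{j-1}}H-\Gamma_jD_{j-1}\ge1-e_j'-\Gamma_jD_{j-1}.$$
For $x,x'\ge0$ we have $(1-x)_+(1-x')_+\ge1-x-x'$. Hence $D_j\le e_j+e_j'+\Gamma_jD_{j-1}$. Iterate down to $D_0=0$, then apply Cauchy–Schwarz. ∎

For the fitted iterates, write $v_j=v_{u_j}$ and $v_j'=v_{\mathcal Hu_{j-1}}$. Define the relative Bellman error
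$$\epsilon_j=\frac{\max_a|u_j-\mathcal Hu_{j-1}|}{\max\{v_j,v_j'\}}\in[0,1].$$
First,
$$v_j\ge(1-\epsilon_j)v_j'\ge(1-\epsilon_j)\,\mathcal B^{\pi_j^*}v_{j-1}.$$
Second, where $\epsilon_j\le1/2$ we have $v_j'\le2v_j$, and so
$$\mathcal B^{\hat\pi_j}v_{j-1}\ge v_j-\epsilon_j\max\{v_j,v_j'\}\ge(1-2\epsilon_j)\,v_j.$$
The outer inequality is trivial where $\epsilon_j>1/2$.

Apply Lemma 8 to $(\pi,f,h)=(\pi^*,v,v^*)$ and to $(\hat\pi,w^{\hat\pi},v)$, with associated measures $\rho_j^*$ and $\hat\rho_j$. Since $w_k^{\hat\pi}/v_k^*=(w_k^{\hat\pi}/v_k)(v_k/v_k^*)$, we obtain
$$\mathcal L(\hat\pi)\le\sum_{j=1}^k\int\epsilon_j\,d(\rho_j^*+2\hat\rho_j)\le3k\sqrt C\,\max_j\|\epsilon_j\|_{L^2(\nu)}.\tag{4}$$

### B.2 Fitted Ratio-HER (Theorem 4)

Condition on $u_{j-1}$, and let $f^*=\mathcal Hu_{j-1}$. Fix $f\in\mathcal F_j$ and a pair $(s,g)$. Write $b_a=b(a|s)$ and
$$\omega_a=\frac{\bar f^*_a}{\bar f_a},\qquad Z_a=\frac{z_a}{\bar f^*_a},\qquad e(\omega)=\frac{|\omega-1|}{\max\{1,\omega\}},\qquad E_f=\sum_ab_a\,e(\omega_a)^2\le1.$$
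By (2) and (3), each $Z_a\ge0$ has conditional mean $1$, and
$$\sum_ab_aZ_a\le\frac{2y}{m_{f^*}}\le2K,\qquad\log\omega_a\le\log(2\beta^{-k})\le\Lambda.$$
The excess loss is $\Delta_f=\ell(f)-\ell(f^*)=\sum_ab_a\big(Z_a(\omega_a-1)-\log\omega_a\big)$.

**Truncation.** Let $q(\omega)=\min\{\omega-1,2\Lambda\}$. Whenever $\log\omega\le\Lambda$,
$$q(\omega)-\log\omega\ge\max\Big\{\frac{q(\omega)^2}{6\Lambda},\frac{e(\omega)^2}2\Big\}.\tag{5}$$
For $\omega\le1+2\Lambda$, this follows from $\omega-1-\log\omega\ge(\omega-1)^2/(2\max\{1,\omega\})$. For larger $\omega$, the left side is at least $\Lambda\ge1$.

Put $W=\sum_ab_aZ_aq(\omega_a)$ and $G=\sum_ab_a(q(\omega_a)-\log\omega_a)$. With expectations conditional on $(s,g)$, we have $\Delta_f\ge W-\mathbb EW+G$ and $W\ge-2K$. By Cauchy–Schwarz and (5),
$$\mathbb EW^2\le2K\sum_ab_a\,q(\omega_a)^2\le12K\Lambda G,\qquad G\ge E_f/2.$$

**Lower tail.** Take $\zeta=1/(24K\Lambda)$. Since $e^x\le1+x+x^2$ for $x\le1$,
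$$\mathbb E\big[e^{-\zeta\Delta_f}\,\big|\,s,g\big]\le e^{-\zeta G+\zeta^2\mathbb EW^2}\le e^{-\zeta G/2}\le1-\zeta E_f/8.$$
Let $\iota=\log(2kF/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta/(2k)$, every $f\in\mathcal F_j$ satisfies
$$\sum_{\rm samples}\Delta_f\ge\frac N8\,\mathbb E_\nu E_f-\frac\iota\zeta.$$

**Upper tail.** For the function $f^\circ$ given by completeness, $|\log\omega_a|\le\xi\le1$. No truncation occurs, so $\Delta_{f^\circ}=W-\mathbb EW+G$, with $G\le\xi^2$ and $W\le4K$. The same computation gives $\mathbb Ee^{\zeta\Delta_{f^\circ}}\le e^{3\zeta\xi^2/2}$. So $\sum\Delta_{f^\circ}\le\frac32N\xi^2+\iota/\zeta$ with probability at least $1-\delta/(2k)$.

On both events, the minimizer satisfies
$$\mathbb E_\nu E_{u_j}\le12\xi^2+384K\Lambda\iota/N.$$

**From $\bar f$ to $f$.** We have $f_a=2\bar f_a-\sum_{a'}b_{a'}\bar f_{a'}$, and likewise for $f^*$. Moreover $|\bar f_a-\bar f_a^*|\le e(\omega_a)\max\{v_f,v_{f^*}\}$. For $f=u_j$ this gives
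$$\epsilon_j\le3\max_ae(\omega_a)\le3\sqrt{E_{u_j}/\beta}.$$
A union bound over $j$, together with (4), proves the main inequality.

**The universal constants.** Since $1\le y_u\le\beta^{-k}$, one can take $K=\beta^{-k}$.

Now suppose $\gamma\mu P^b\le\mu$ and $\rho\le C_0\nu$. By (1), the kernel $\sum_a\kappa$ sends $\nu$ to $\gamma(1-\gamma)(\mu P^b)(ds')M(s',dg)\le\nu$. Also $\kappa^{\pi_j}\le\beta^{-1}\sum_a\kappa$. Both sequences $h$ in the definition of $C$ satisfy $1\le h_j\le\beta^{-j}$. Downward induction then gives
$$\rho_j\le C_0\,\beta^{-(k-j)}\,h_j\,\nu\le C_0\,\beta^{-k}\,\nu.$$
As $\rho_j$ has mass at most $1$, we get $C\le C_0\beta^{-k}$. ∎

### B.3 The Lower Bound (Theorem 5)

**Construction.** Put $l=k-1$, $K=A^l\ge8$, $\gamma=1-1/k$ and $\Delta=80\eta\le1$. Then $\gamma^l\ge1/e$ and $\gamma^k\ge1/4$.

There are $A$ actions, $b$ is uniform, and the reward is the Dirac mass at the state. The states are $d$ starts, all action words of length at most $l$, and one isolated absorbing state. At a word of length less than $l$, an action appends its letter. The $K$ words of length $l$ are absorbing *leaves*.

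The environment is indexed by $\vartheta\in\mathcal A^d$. From start $x$, action $a$ leads to the empty word with probability
$$p=\frac{1+\Delta\,\mathbf 1_{a=\vartheta_x}}{2K},$$
and to a uniform leaf otherwise.

The starts and the words of each length form $k+1$ layers. The law $\mu$ spreads mass $4/\bar C$ uniformly over each layer, and puts the rest on the isolated state. The law $\rho$ is uniform over start-leaf pairs.

**The assumptions.** Let $\mathcal F_j=\{\mathcal H_\vartheta^j1:\vartheta\in\mathcal A^d\}$. No transition enters a start, and nothing depends on $\vartheta$ away from the starts. Hence $\mathcal H_\vartheta\mathcal H_{\vartheta'}^{j-1}1=\mathcal H_\vartheta^j1$, which is completeness with $\xi=0$. The noise condition holds because $1\le y\le A^l$.

Let $g$ be a leaf. Then $\nu(x,g)\ge1/(\bar CdK)$ for every start $x$, and $\nu(w,g)\ge1/(\bar CK)$ for every prefix $w$ of $g$. For $j<k$, the measure $\rho_j$ is carried by such prefix pairs and gives each mass at most $1/K$. So $\rho_j\le\bar C\nu$ for all $j$, and $C\le\bar C$.

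**The cost of a wrong action.** At a start, $V_k^*=V^*$ and
$$(1-\gamma)Q^*(x,a,g)=\gamma\big(p\gamma^l+(1-p)/K\big)\le2\gamma/K.$$
Action $\vartheta_x$ exceeds the others in this quantity by $\gamma\Delta(\gamma^l-1/K)/(2K)\ge\gamma\Delta/(10K)$. So any other action costs a relative loss of at least $\Delta/20$.

**The probability of a wrong action.** Fix $x$ and the other coordinates of $\vartheta$. Compare with the environment that has no bonus at $x$. Over $N$ trajectories, the Kullback–Leibler divergence of that environment from the one with bonus $\vartheta_x$ is at most
$$N\cdot\frac4{\bar Cd}\cdot\frac1A\cdot\frac{\Delta^2}K.$$
Here we used ${\rm kl}(p_0,p_1)\le(p_1-p_0)^2/(p_1(1-p_1))$. For $N$ as in the theorem, this is at most $1/8$.

By Pinsker's inequality, for uniform $\vartheta_x$, the returned policy plays $\vartheta_x$ at $x$ with average probability at most $1/A+1/4\le3/4$. Averaging over $x$ and $\vartheta$, the expected loss is at least $\Delta/80=\eta$. ∎

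### B.4 The Pessimistic Variant (Theorem 6)

**The algorithm.** Let $\zeta=1/(4K^*)$ and $\iota=\log(2k|\Pi|F^2/\delta)$. Take $\pi\in\Pi$, a sequence $f_j\in\mathcal V_j$, a stage $j$, and a challenger $h\in\mathcal V_j$. Where $h>f_j$, set
$$\psi=1-f_j/h,\qquad X=\zeta\,\psi\,\frac{Y_{j,f_{j-1}}^\pi-f_j}h.$$
Elsewhere set $\psi=X=0$. Then $X\ge-1/4$.

The sequence is *accepted for $\pi$* if $\prod_{\rm samples}(1+X)\le e^\iota$ for all $j$ and $h$. The score of $\pi$ is the minimum of $\mathbb E_\rho\log(1+f_k)$ over its accepted sequences, or $0$ if there is none. The algorithm returns a policy $\hat\pi$ with the highest score.

**True values are accepted.** For $f=w^\pi$ we have $\mathbb EX=0$, so the product is nonnegative with mean $1$. Apply Markov's inequality and a union bound over $(\pi,j,h)$. With probability at least $1-\delta/2$, every $w^\pi$ is accepted for $\pi$. This step uses no moment condition.

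**Underestimates of $\pi^*$ are rejected.** Take $\pi=\pi^*$ and the challenger $h=\mathcal B^{\pi_j^*}f_{j-1}$, and write $Y=Y^{\pi^*}_{j,f_{j-1}}$. Then $\mathbb E[X|s,g]=\zeta\psi^2$. Where $h>f_j$,
$$\mathbb E[(Y-f_j)^2|s,g]\le\mathbb E[Y^2|s,g]\le K^*h^2,$$
so $\mathbb E[X^2|s,g]\le\zeta^2K^*\psi^2$. Since $1/(1+X)\le1-X+2X^2$,
$$\mathbb E\frac1{1+X}\le1-\frac\zeta2\,\mathbb E_\nu\psi^2.$$
If $\mathbb E_\nu\psi^2>16K^*\iota/N$, Markov's inequality shows that this test is passed with probability at most $e^{-\iota}$. There are at most $kF^2$ triples $(j,f_{j-1},f_j)$. So, with probability at least $1-\delta/2$, every sequence accepted for $\pi^*$ satisfies
$$f_j\ge(1-\psi_j)\,\mathcal B^{\pi_j^*}f_{j-1},\qquad\|\psi_j\|_{L^2(\nu)}\le4\sqrt{K^*\iota/N}.$$
By Lemma 8, $D=(1-f_k/v_k^*)_+$ then satisfies $\mathbb E_\rho D\le\eta_0:=4k\sqrt{C^*K^*\iota/N}$.

**Conclusion.** By concavity, and because $\log(1+v_k^*)\le\Lambda$,
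$$\log(1+f_k)\ge(1-D)\log(1+v_k^*)\ge\log(1+v_k^*)-\Lambda D.$$
On the two events above,
$$\mathbb E_\rho\log(1+w_k^{\hat\pi})\ge{\rm score}(\hat\pi)\ge{\rm score}(\pi^*)\ge\mathbb E_\rho\log(1+v_k^*)-\Lambda\eta_0.$$
Finally, for $0\le w\le v$ and $v\ge1$,
$$\log\frac{1+v}{1+w}\ge\frac{v-w}{1+v}\ge\frac12\Big(1-\frac wv\Big).$$
Hence $\mathcal L(\hat\pi)\le2\Lambda\eta_0$. ∎

## C Proofs for the `Word` Environment (Theorem 7)

Here $\beta=1/(n^2+1)$. The *cell* of $(s,g)$ consists of the Hamming distance and the live or frozen status. We write $i$ for the live cell at distance $i$. The law of the next cell depends only on the current cell and the action type. Hence $M(s,g)$ depends only on the cell, and both $T$ and $\mathcal H$ send tables to tables. At frozen states the exact ratio is $1$.

### C.1 Ratio-HER

**Every distance is sampled.** Generate an exploration trajectory from independent uniform commands, together with an independent clock that freezes with probability $\beta$ at each step. Ignoring the clock, let $\sigma$ be the first time at which every position has been written. The coupon collector bound gives $\mathbb E\sigma\le n(1+\log n)$.

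Given $\sigma$, the word at time $\sigma$ is uniform. It is at distance $n$ from the start with probability $(1-1/n)^n\ge1/4$, and in that case every distance has been visited by time $\sigma$. By Jensen's inequality, each live cell has probability
$$\nu_i\ge\frac{1-\gamma}4\,\mathbb E\big[(\gamma(1-\beta))^\sigma\big]\ge\frac{1-\gamma}{4e}\,(en)^{-c}=:\nu_{\min}.$$

**The one-step noise is polynomial.** Let $P_{ii'}$ be the transition probability between live cells under $b$. Each command is executed with probability $\beta$ and can be undone by a command. So $P_{ii'}>0$ implies $P_{ii'},P_{i'i}\ge\beta$, and therefore $M_{i'}\ge\gamma\beta M_i$.

By (1), the hindsight probability of moving from $i$ to $i'$ is then $\gamma P_{ii'}M_{i'}/M_i\ge(\gamma\beta)^2$. On that event the target is the constant $v_u(i')$. If $L=0$ or the next state is frozen, the target is $1$. So every table with $v_u\ge1$ satisfies $y_u\le K\,\mathbb E[y_u|i]$, with $K=(\gamma\beta)^{-2}$.

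**The fit.** Let $b_i(\tau)\ge\beta$ be the probability of an available type $\tau$ in cell $i$. Minimizing $\ell$ in the variables $\bar u(i,\tau)$ shows that $u_j(i,\tau)$ is the average of
$$y\,\mathbf 1_{a\text{ has type }\tau}\,/\,b_i(\tau)$$
over the samples in cell $i$. In particular $m_{u_j}\ge1$. These summands have mean $\mathcal Hu_{j-1}(i,\tau)$, and they lie in $[0,Kv_j'(i)/\beta]$.

Apply a Chernoff bound to the cell counts and Hoeffding's inequality to the averages. With probability at least $1-\delta$, we have $\epsilon_j\le\eta/(6k)$ in all cells and at all stages, for some
$$N=O\Big(\frac{k^2K^2}{\nu_{\min}\,\beta^2\eta^2}\log\frac{kn}\delta\Big).$$
The first inequality of (4), with $\rho$ a point mass, gives $V^{\hat\pi}\ge(1-\eta/2)V_k^*$ at all live pairs. At frozen pairs every policy is optimal.

**The horizon.** We have $V^*-V_k^*\le\gamma^k/(1-\gamma)$. At a live state, commanding the missing letters in turn shows that $V^*\ge(\gamma/2)^n=e^{-c}2^{-n}$. So some $k=O(n^2+n\log(1/\eta))$ gives $V_k^*\ge(1-\eta/2)V^*$.

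For fixed $\alpha$, both $k$ and $N$ are polynomial. Each sample takes $O(n)$ environment steps on average. This proves part 1.

### C.2 HER

At a fixed point, each entry equals the conditional mean of its target. So the table is the optimal $Q$-function of a finite decision process on cells. In that process, a command keeps the state live and changes the distance by at most $1$.

Given a freeze action at nonzero distance, the sample lands on its label with probability
$$p=\frac{\alpha\gamma+(1-\alpha)n^{-n}}{\alpha\gamma+1-\alpha}\ge\alpha\gamma.$$
The fixed point therefore gives freeze the same value $J=\gamma p/(1-\gamma)$ at every distance $i\ge1$.

From distance $i$, a policy either freezes before reaching the goal or takes at least $i$ steps to reach it. Its value is thus at most $\max\{J,\gamma^i/(1-\gamma)\}$. For $i\ge n/2+3$,
$$\gamma^{i-1}\le\gamma^2e^{-c/2}\le\alpha\gamma^2\le\gamma p.$$
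So every command at distance $i$ has value at most $\gamma J<J$, and freeze is the only greedy action. Its true value is $\gamma n^{-n}/(1-\gamma)$, while $V^*\ge e^{-c}2^{-n}$. This proves part 2.

### C.3 UVFA and $\delta$-DQN

In both algorithms, the reward term touches only entries at distance $0$. While all entries at nonzero distance vanish, an update to one of them is zero unless the next word equals the sampled goal. That goal is uniform and independent of the transition, so this event has probability $n^{-n}$ per update. A union bound proves part 3. ∎
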